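# Approximating the Intrinsic Attackability of Arbitrary Multi-label Classifiers on Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

An evasion attack on a multi-label classifier tries to flip many labels with one perturbation. When an attack fails, a better one may still exist, so the failure usually proves little. We show that on Gaussian inputs there is an efficient attack that is close to optimal for every classifier. The benchmark is the *intrinsic attackability*: the expected number of labels that an unbounded adversary flips against the best possible defense, under a mean-square Euclidean budget. For every $\varepsilon>0$, our attack runs in polynomial time, sees only predicted labels, and reaches this benchmark within a factor $O(n^{\varepsilon})$ and an inverse-polynomial additive error. Here $n$ bounds the dimension, the number of labels, the budget and its inverse. The classifier may be any Borel function, and the adversarial examples are exactly Gaussian. Intrinsic attackability can therefore be estimated with a two-sided guarantee, and computational hardness offers little extra protection. The proof factors any distribution-preserving perturbation into a few moves, each dominated by a random walk that can be learned from queries.

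## 1 Introduction

A content filter or malware detector reports many labels at once, and an evader wants to change as many as one small modification allows (Song et al. 2018). Yang, Han and Zhang (2021a) called the largest achievable number the **attackability** of the classifier. They asked what determines it and whether it can be measured efficiently. Their estimator searches greedily over label sets, and its analysis uses a first-order expansion of the classifier.

For general classifiers, no query algorithm can measure this number as it stands. Take the all-zero classifier and switch on every label on a randomly translated copy of $\mathbb Q^d$. Every label becomes attackable at every input, yet finitely many queries almost surely see no change. A defense removes this weakness at no cost. The meaningful target is the part of the attackability that survives every defense: **given only label queries, how many labels can a bounded adversary flip against the best defense, and can an efficient attacker flip nearly as many?** We separate two questions:

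- Which perturbations determine the intrinsic attackability of an arbitrary classifier?
- Can these perturbations be searched in polynomial time?

There are two obstacles. First, the known efficient attacks on arbitrary classifiers move the input into one target set, in time polynomial in the inverse of its probability. A target that specifies many labels can have exponentially small probability. Second, the optimal perturbation is an arbitrary function of a high-dimensional input. The segment from a clean input to its adversarial example may cross regions that sampling never visits.

Our contributions are as follows.

- We identify intrinsic attackability, up to absolute constants, with the performance of the best attack that preserves the input distribution. This step is an optimal transport duality argument.
- We prove a factorization of distribution-preserving attacks. Up to a factor $n^{\varepsilon}$, every such attack is matched by isotropic noise or by a local random walk whose directions come from a polynomial of degree $O(1/\varepsilon)$.
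- We learn that polynomial from label queries. This gives the main result: a polynomial-time attack and estimator with an $n^{\varepsilon}$ guarantee for each individual classifier.

The paper is theoretical. The running time is a very large polynomial, and no experiments are reported.

## 2 Related works

**Multi-label attackability.** Yang, Han and Zhang (2021a, 2021b) bound adversarial risk through rank and label transferability, and propose gradient-based estimators. Chen et al. (2026) give an evolutionary label-only attack. Roth, Kilcher and Hofmann (2020) relate attacks to operator norms of the Jacobian when the budget stays inside one linear region of a network. None of these gives an approximation guarantee for arbitrary classifiers.

**Attacks on arbitrary classifiers.** Concentration of measure forces adversarial examples to exist (Fawzi, Fawzi and Fawzi 2018; Shafahi et al. 2019). The closest earlier work makes this algorithmic. Mahloujifar and Mahmoody (2019) and Etesami, Mahloujifar and Mahmoody (2020) treat product spaces, and Beigi et al. (2025) treat the Euclidean Gaussian case. They reach a set of probability $p$ in time polynomial in $1/p$. Surface area testing (Neeman 2014) is a single-label analogue of our estimation problem. On specially constructed distributions, computational hardness does protect classifiers (Garg et al. 2020). We know of no earlier polynomial-query method with an instance-wise guarantee comparable to ours when the number of labels grows.

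**Techniques.** Optimal transport descriptions of adversarial risk appear in Bhagoji, Cullina and Mittal (2019). Conditioning on noisy observations of the input is the stochastic localization of Eldan (2013). We use the inequality of Talagrand (1996) and the contraction theorem of Caffarelli (2000). Lemma 3 uses the link between contractions and projections in convex order studied by Gozlan and Juillet (2020). Joining two copies of a distribution by a measure-preserving path is the subject of generalized incompressible flows (Brenier 1989; Schiffer and Zizza 2024).

On the algorithmic side, optimizing a reversible walk follows the fastest mixing problem of Sun et al. (2006), and our cost bound is the Markov type inequality of Ball (1992). We also use low-degree Hermite approximation as in Klivans, O'Donnell and Servedio (2008), online gradient ascent (Zinkevich 2003), and the constraint reduction of Cutkosky and Orabona (2018).

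## 3 Intrinsic Attackability of Multi-label Classifiers

### Notations and Problem Definition

Let $\gamma=N(0,I_d)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, and $\|V\|=(\mathbb E|V|^2)^{1/2}$ for a random vector $V$. Norms and inner products of functions are taken in $L^2(\gamma)$.

A classifier is a Borel map $h:\mathbb R^d\to\{0,1\}^m$. Thus $|h(x)-h(x')|^2$ counts flipped labels. For $X\sim\gamma$, an adversary with budget $\mu>0$ may output any jointly distributed $Y$ with $\|X-Y\|\le\mu$. This Wasserstein-type budget allows, in particular, every perturbation of norm at most $\mu$.

**Definition 1.** The *intrinsic attackability* of $h$ is
$$
R^*(\mu)=\inf_{\tilde h}\ \sup_{\|X-Y\|\le\mu}\ \mathbb E\,|\tilde h(Y)-h(X)|^2 ,
$$
where $\tilde h$ ranges over all classifiers.

Here $\tilde h$ is a defended version of $h$, which tries to recover the clean prediction from the perturbed input. Neither side is computationally bounded.

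A *pair* is a coupling $(X,Y)$ in which both vectors have law $\gamma$. Its *size* is $\|X-Y\|$. We put $\Delta_h(X,Y)=\|h(X)-h(Y)\|$ and call $\Delta_h^2$ its *gain*. An attack that produces a pair is undetectable from its output alone. Define
$$
U(\mu)=\sup\{\Delta_h(X,Y)^2:\ (X,Y)\text{ is a pair of size at most }\mu\}.
$$

### Bounds on Intrinsic Attackability

**Theorem 1. [Undetectable attacks determine intrinsic attackability]** For every $h$ and $\mu$,
$$
\tfrac12U(\mu)\le R^*(\mu)\le5U(\mu).
$$

We count label queries and real arithmetic operations. Gaussian sampling, uniform sampling and symmetric eigendecomposition are treated as exact primitives.

**Theorem 2. [A near-optimal attack on every classifier]** Fix $\varepsilon\in(0,1]$. There are a constant $n_0(\varepsilon)$ and a randomized algorithm with the following property. Its input is a budget $\mu$, an integer $n\ge\max\{n_0(\varepsilon),d,m,\mu,1/\mu\}$, and query access to any classifier $h$. In time $n^{O(1/\varepsilon)}$ it returns a number $\widehat A$ and a randomized attack $X\mapsto Y$, which itself runs in time $n^{O(1/\varepsilon)}$.

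The output $Y$ has law exactly $\gamma$. With probability at least $1-2^{-n}$, the returned attack satisfies $\|X-Y\|\le\mu$, and its gain $A$ satisfies
$$
n^{-\varepsilon}U(\mu)-n^{-3}\ \le\ A\ \le\ U(\mu),\qquad |\widehat A-A|\le n^{-3}. \tag{1}
$$
In particular,
$$
\tfrac12(\widehat A-n^{-3})\ \le\ R^*(\mu)\ \le\ 5n^{\varepsilon}(\widehat A+2n^{-3}). \tag{2}
$$

Both proofs are in the Supplementary.

**Corollary 1. [Limited protection from computational hardness]** Let the true label vector be jointly distributed with $X$ in any way. Suppose $h$ has expected Hamming error at most $\rho$, both on clean inputs and under an attack satisfying (1). Then the optimal Hamming error against all adversaries of budget $\mu$ is at most $\rho+5n^{\varepsilon}(2\rho+n^{-3})$.

Indeed, the triangle inequality gives $A\le2\rho$ and bounds the optimal error by $\rho+R^*(\mu)$.

**Remark 1.** We make three observations.

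1) Either outcome of the attack is informative. A large gain is a weakness that no defense removes. A small gain proves that a robust version of $h$ exists.

2) Simpler strategies lose polynomial factors even on easy classifiers. Let $h_j(x)=\mathbf 1[x_j>0]$ for $j\le m\le d$, and let $\mu=1$. Negating each of these coordinates when $|x_j|\le(2m)^{-1/3}$ is a feasible pair with gain $\Theta(m^{2/3})$. Isotropic noise gains only $O(m/\sqrt d)$. Any fixed statistic $\sum_j b_jh_j$ with $|b_j|\le1$ changes by only $O(\sqrt m)$ in $L^2$ under any pair.

3) If inputs are generated from a Gaussian latent vector, the theorems apply to the composition of the classifier and the generator. The budget is then measured in the latent space.

## 4 Attackability Evaluation by Random Walk Exploration

### Problem Reformulation

Throughout, $n$ is sufficiently large in terms of $\varepsilon$, and
$$
k=\lceil5/\varepsilon\rceil,\quad v=n^{-1/k},\quad s=n^{-2},\quad B=n^{26},\quad N=B/s^2,\quad q=160k .
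$$

**Definition 2.** A pair is *$(w,\delta)$-elementary* if it can be written as
$$
X=c+\sqrt w\,(\sqrt\delta\,Z+\sqrt{1-\delta}\,g),\qquad
Y=c+\sqrt w\,(\sqrt\delta\,Z'+\sqrt{1-\delta}\,g).
$$
Here $c\sim N(0,(1-w)I)$, each of $Z,Z'$ has law $\gamma$ given $c$, and $g\sim\gamma$ is independent of $(c,Z,Z')$. We call a $(w,1)$-elementary pair *$w$-local* and a $(1,\delta)$-elementary pair *$\delta$-thin*.

A local pair rearranges the input inside a Gaussian window of variance $w$. A thin pair rearranges only a $\delta$ share of the variance. Splitting $g$ shows that a $\delta$-thin pair is also $\delta'$-thin for every $\delta'\ge\delta$.

**Lemma 1.** Let $(X,Y)$ be a pair of size $r$, and let $u\in(0,1)$.

(a) There is $X'$ such that $(X,X')$ is $u$-local and $\|X'-Y\|^2\le(1-u)r^2$.

(b) There are $X',Y'$ such that $(X,X')$ and $(Y',Y)$ are $u$-local, $(X',Y')$ is $(1-u/2)$-thin, and all three pairs have size at most $3r$.

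Part (b) passes to an arbitrarily finer scale with only three pieces. Part (a) cuts the middle piece into thin ones.

For a classifier $f$, let
$$
\nu_f(w)=\big\|f(c+\sqrt w\,\xi)-\mathbb E[f(c+\sqrt w\,\xi)\mid c]\big\|,
$$
where $c\sim N(0,(1-w)I)$ and $\xi\sim\gamma$ are independent. This quantity is nondecreasing in $w$. Put $\nu=\nu_h(s^2)$. The *isotropic attack* resamples $\xi$ at $w=s^2$. It has gain $2\nu^2$ and squared size $2s^2d\le\mu^2$.

**Lemma 2.** Let
$$
\mathcal W=\{v^i(v+v^2)/2:0\le i<4k\},\qquad r_*=2\cdot3^{4k}\mu,\qquad T=\lceil36v^{-2}\ln n\rceil .
$$
Let $\Delta_*$ be the supremum of $\Delta_h$ over $(w,v)$-elementary pairs with $w\in\mathcal W$ and size at most $r_*$. Then
$$
\sqrt{U(\mu)}\le2^{4k}\,(T\Delta_*+4\nu+n^{-2}). \tag{3}
$$

A thin pair still contains an arbitrary rearrangement. The next lemma bounds its effect through a matrix field that is nearly a polynomial.

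A *field* is a Borel map from $\mathbb R^d$ to symmetric $d\times d$ matrices. It is *admissible* if all its eigenvalues lie in $[0,B]$. For a Borel map $G:\mathbb R^d\to[0,1]^m$, define the smoothed Jacobian
$$
J_G(z)=s^{-1}\,\mathbb E_{e\sim\gamma}\big[G(\sqrt{1-s^2}\,z+se)\,e^{\mathsf T}\big].
$$
Bessel's inequality gives $|J_G(z)|^2\le m/s^2$.

**Lemma 3.** Let $(X,Y)$ be a $v$-thin pair of size $r$. There is an admissible field $a$ with $\|a\|\le B$ and $\mathbb E\operatorname{tr}a\le2r^2$, whose projection $a_{\le q}$ onto polynomials of degree at most $q$ satisfies $\|a-a_{\le q}\|\le n^{-14}$. For every classifier $f$ and every $G$ as above,
$$
\tfrac18\Delta_f(X,Y)^2\le\nu_f(s^2)^2+\|f-G\|^2+\langle a,J_G^{\mathsf T}J_G\rangle+n^{-10}r^2 . \tag{4}
$$

### Learning the Attack Directions

An admissible field $P$ defines a random walk.

> **Algorithm 1: Walk$(P,x)$**
>
> Repeat the following $N$ times, then return $x$.
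> 1. Draw $g,e'\sim\gamma$ and $\tau$ uniform on $[0,B]$.
> 2. Set $z=\sqrt{1-s^2}\,x+sg$ and $e=(x-\sqrt{1-s^2}\,z)/s$.
> 3. Let $\Pi$ project onto the eigenvectors of $P(z)$ with eigenvalue above $\tau$.
> 4. Update $x\leftarrow x+s\Pi(e'-e)$.

Let $D_f(P)$ be the gain of this walk against $f$, started from $\gamma$. Let $C(P)=2\,\mathbb E\operatorname{tr}P$.

**Lemma 4.** The walk preserves $\gamma$ and has squared size at most $C(P)$. The function $G(x)=\mathbb E f(\mathrm{Walk}(P,x))$ satisfies
$$
\|f-G\|^2+\langle P,J_G^{\mathsf T}J_G\rangle\le\tfrac12D_f(P). \tag{5}
$$

Comparing (4) and (5) suggests how to improve a weak walk: move $P$ toward the directions in which $G$ still varies. Algorithm 2 does this while paying a price $\lambda$ per unit of trace.

Let $\kappa(z,z')=\sum_\alpha\eta_\alpha(z)\eta_\alpha(z')$, summed over the orthonormal Hermite polynomials of degree at most $q$. Put
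$$
\Gamma^2=9n^{12}(n+1)^q,\qquad Q=n^{60}\Gamma^2,\qquad \beta=B/(\Gamma\sqrt Q).
$$

> **Algorithm 2: Learn$(f,\lambda)$**
>
> Start with the polynomial field $p_1=0$. For $i=1,\dots,Q$:
> 1. Let $P_i$ be $p_i$ with its eigenvalues clipped to $[0,B]$. Let $E_i=(p_i-P_i)/|p_i-P_i|$ pointwise, with $0/0=0$.
> 2. Draw $z,e_1,e_2\sim\gamma$. Using two independent walks, set
> $\widehat J_j=s^{-1}f\big(\mathrm{Walk}(P_i,\sqrt{1-s^2}\,z+se_j)\big)\,e_j^{\mathsf T}$ for $j=1,2$.
> 3. Set $\widehat\Psi=\tfrac12(\widehat J_1^{\mathsf T}\widehat J_2+\widehat J_2^{\mathsf T}\widehat J_1)-\lambda I-n^6E_i(z)$.
> 4. Update $p_{i+1}=p_i+\beta\,\widehat\Psi\,\kappa(z,\cdot)$.
>
> Return $P_i$ for a uniformly random $i$.

**Lemma 5.** Let $\lambda\in[n^{-10},n^4]$ and $P=\mathrm{Learn}(f,\lambda)$. For every $v$-thin pair $(X,Y)$ of size $r$,
$$
\mathbb E\,[D_f(P)-\lambda C(P)]\ge\tfrac14\Delta_f(X,Y)^2-2\nu_f(s^2)^2-6\lambda r^2-n^{-3}. \tag{6}
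$$

The final attack learns a walk inside a window around the input.

> **Algorithm 3: Attack$(w,\lambda,X)$**
>
> 1. Draw $g\sim\gamma$. Set $c=(1-w)X+\sqrt{w(1-w)}\,g$ and $\xi=(X-c)/\sqrt w$.
> 2. Define $f(x)=h(c+\sqrt w\,x)$ and compute $P=\mathrm{Learn}(f,\lambda w)$.
> 3. Return $c+\sqrt w\,\mathrm{Walk}(P,\xi)$.

The *candidates* are the isotropic attack and all instances of Algorithm 3 with $w\in\mathcal W$ and $\lambda$ a power of two in $[n^{-5},n^4]$. Each has a gain $D$ and a cost $C$. The cost is $2s^2d$ for the isotropic attack and $w\,\mathbb E\,C(P)$ otherwise.

The algorithm of Theorem 2 computes empirical means $\widehat D,\widehat C$ from fresh Gaussian inputs. It selects the candidate maximizing $\widehat D\mu^2/(\mu^2+\widehat C)$ and reports that maximum as $\widehat A$. The returned attack applies this candidate with probability $\mu^2/(\mu^2+\widehat C)$ and otherwise leaves the input unchanged.

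## 5 Conclusion

On Gaussian inputs, local random walks with low-degree direction fields, together with isotropic noise, determine the intrinsic attackability of every multi-label classifier up to a factor $n^{\varepsilon}$. They can be learned from predicted labels in polynomial time. The result is an attack whose success and failure both carry a guarantee.

Several questions remain open. We do not know whether a constant or polylogarithmic factor is achievable, or whether the defense in Theorem 1 can be computed efficiently. We also have not extended the attack to other distributions or to a hard budget on each input.

## References

- Ball, K. 1992. Markov chains, Riesz transforms and Lipschitz maps. *Geom. Funct. Anal.*
- Beigi, S.; Etesami, O.; Mahmoody, M.; and Najafi, A. 2025. New algorithmic directions in optimal transport and applications for product spaces. Preprint.
- Bhagoji, A. N.; Cullina, D.; and Mittal, P. 2019. Lower bounds on adversarial robustness from optimal transport. *NeurIPS*.
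- Brenier, Y. 1989. The least action principle and the related concept of generalized flows for incompressible perfect fluids. *J. Amer. Math. Soc.*
- Caffarelli, L. 2000. Monotonicity properties of optimal transportation and the FKG and related inequalities. *Comm. Math. Phys.*
- Chen, Z.; Diao, Y.; Hu, Y.; Liu, Y.; Shi, Y.; and Luo, W. 2026. MLA-CoE: A novel co-evolution method for label-only attacks in multi-label classification models. arXiv:2611.40973.
- Chewi, S.; and Pooladian, A.-A. 2023. An entropic generalization of Caffarelli's contraction theorem via covariance inequalities. *C. R. Math.*
- Cutkosky, A.; and Orabona, F. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.
- Eldan, R. 2013. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. *Geom. Funct. Anal.*
- Etesami, O.; Mahloujifar, S.; and Mahmoody, M. 2020. Computational concentration of measure: Optimal bounds, reductions, and more. *SODA*.
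- Fawzi, A.; Fawzi, H.; and Fawzi, O. 2018. Adversarial vulnerability for any classifier. *NeurIPS*.
- Garg, S.; Jha, S.; Mahloujifar, S.; and Mahmoody, M. 2020. Adversarially robust learning could leverage computational hardness. *ALT*.
- Gozlan, N.; and Juillet, N. 2020. On a mixture of Brenier and Strassen theorems. *Proc. London Math. Soc.*
- Kellerer, H. G. 1984. Duality theorems for marginal problems. *Z. Wahrsch. Verw. Gebiete*.
- Klivans, A.; O'Donnell, R.; and Servedio, R. 2008. Learning geometric concepts via Gaussian surface area. *FOCS*.
- Mahloujifar, S.; and Mahmoody, M. 2019. Can adversarially robust learning leverage computational hardness? *ALT*.
- Neeman, J. 2014. Testing surface area with arbitrary accuracy. *STOC*.
- Roth, K.; Kilcher, Y.; and Hofmann, T. 2020. Adversarial training is a form of data-dependent operator norm regularization. *NeurIPS*.
- Schiffer, S.; and Zizza, M. 2024. On incompressible flows in discrete networks and Shnirelman's inequality. arXiv:2410.01576.
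- Shafahi, A.; Huang, W. R.; Studer, C.; Feizi, S.; and Goldstein, T. 2019. Are adversarial examples inevitable? *ICLR*.
- Song, Q.; Jin, H.; Huang, X.; and Hu, X. 2018. Multi-label adversarial perturbations. *ICDM*.
- Sun, J.; Boyd, S.; Xiao, L.; and Diaconis, P. 2006. The fastest mixing Markov process on a graph and a connection to a maximum variance unfolding problem. *SIAM Review*.
- Talagrand, M. 1996. Transportation cost for Gaussian and other product measures. *Geom. Funct. Anal.*
- Villani, C. 2009. *Optimal Transport: Old and New*. Springer.
- Yang, Z.; Han, Y.; and Zhang, X. 2021a. Characterizing the evasion attackability of multi-label classifiers. *AAAI*. arXiv:2012.09427.
- Yang, Z.; Han, Y.; and Zhang, X. 2021b. Attack transferability characterization for adversarially robust multi-label classification. arXiv:2106.15360.
- Zinkevich, M. 2003. Online convex programming and generalized infinitesimal gradient ascent. *ICML*.

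## Supplementary

Probability spaces are enlarged with independent randomness whenever needed.

### Proof of Theorem 1

Write $U=U(\mu)$. For a pair of size at most $\mu$ and any $\tilde h$, the Hamming triangle inequality gives
$$
|h(X)-h(Y)|^2\le|h(X)-\tilde h(Y)|^2+|\tilde h(Y)-h(Y)|^2 .
$$
Each term on the right has mean at most the adversarial risk of $\tilde h$, the second because $Y\sim\gamma$. Hence $U\le2R^*(\mu)$.

For the converse, put $\lambda=U/\mu^2$. A pair of size $r>\mu$ becomes feasible if it is applied with probability $\mu^2/r^2$. So every pair of size $r$ has gain at most $U+\lambda r^2$. Let
$$
b(x,y)=\big(|h(x)-h(y)|^2-\lambda|x-y|^2\big)_+ .
$$
Given any pair, swap its entries with probability $1/2$, and then set $Y=X$ wherever $b=0$. By symmetry the result is still a pair. Thus $\mathbb E\,b(X,Y)\le U$ for every pair.

Kantorovich duality holds for bounded Borel costs, with dual constraints valid at every point (Kellerer 1984). Averaging the two potentials gives, for each $\eta>0$, a function $\phi\ge0$ with
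$$
b(x,y)\le\phi(x)+\phi(y)\ \text{ for all }x,y,\qquad 2\,\mathbb E\phi(X)\le U+\eta .
$$
We may truncate $\phi$ at $m$.

For each label vector $\ell$, let $\psi_\ell(z)=\inf\{\phi(x')+2\lambda|x'-z|^2:h(x')=\ell\}$. These functions are upper semicontinuous, so a minimizer $\tilde h(z)$ of $\ell\mapsto\psi_\ell(z)$ can be chosen Borel. Since $|x-x'|^2\le2|x-z|^2+2|x'-z|^2$,
$$
|h(x)-\tilde h(z)|^2\le\phi(x)+2\lambda|x-z|^2+\psi_{\tilde h(z)}(z)\le2\phi(x)+4\lambda|x-z|^2 .
$$
Therefore $\tilde h$ has adversarial risk at most $5U+\eta$. ∎

### Proof of Lemma 1

Talagrand's inequality states that $W_2^2(\pi,N(b,\tau I))\le2\tau\,\mathrm{KL}(\pi\,\|\,N(b,\tau I))$ for every probability measure $\pi$. Combine it with the chain rule and a measurable choice of optimal couplings (Villani 2009, Corollary 5.22). This gives:

**(T)** Let $(\Lambda,S)$ have law $\mathbb P$. Suppose that under another law $\mathbb Q$, the conditional law of $S$ given $\Lambda$ is $N(b(\Lambda),\tau I)$. Then under $\mathbb P$ there is $S'$, a function of $(\Lambda,S)$ and fresh randomness, with
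$$
S'\mid\Lambda\sim N(b(\Lambda),\tau I),\qquad \|S-S'\|^2\le2\tau\,\mathrm{KL}(\mathbb P\|\mathbb Q).
$$

Put $t=1/u-1$. With fresh $g,g'\sim\gamma$, form the observations
$$
O=tX+\sqrt t\,g,\qquad O'=tY+\sqrt t\,g' .
$$
Then $uO\sim N(0,(1-u)I)$ and $X\mid O\sim N(uO,uI)$. The same holds for $(Y,O')$.

Replacing $X$ by $Y$, or $Y$ by $X$, in one observation changes the joint law by a KL divergence of at most $tr^2/2$. To see this, condition on $(X,Y)$ and use data processing.

(a) If $O$ were formed from $Y$, then $Y\mid O$ would be $N(uO,uI)$. Apply (T) with $\Lambda=O$ and $S=Y$. We obtain $X'$ with $X'\mid O\sim N(uO,uI)$ and
$$
\|X'-Y\|^2\le utr^2=(1-u)r^2 .
$$
The pair $(X,X')$ is $u$-local with center $uO$.

(b) Put $\tau=1/(1+2t)$ and $M=\tau(O+O')$. Let $\mathbb Q$ be the law of $(X,O,O')$ when both observations are formed from $X$. Under $\mathbb Q$,
$$
M\mid O\sim N(uO,(u-\tau)I),\qquad M\mid O'\sim N(uO',(u-\tau)I),
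$$
and $X-M$ has law $N(0,\tau I)$ independently of $(O,O')$.

Apply (T) to these three statements, using independent fresh randomness. Under the true law we obtain $M_1,M_2,\zeta$ with the respective conditional laws. The vector $\zeta$ is independent of $(O,O')$. It is therefore independent of $(O,O',M_1,M_2)$, because $M_1,M_2$ depend only on $(O,O')$ and their own randomness.

Since $u-\tau\le\tau$ and $t\tau\le1/2$,
$$
\|M_1-M\|,\quad\|M_2-M\|,\quad\|\zeta-(X-M)\|\ \le\ r/\sqrt2 .
$$

Set $X'=M_1+\zeta$ and $Y'=M_2+\zeta$. Then $X'\mid O\sim N(uO,uI)$ and $Y'\mid O'\sim N(uO',uI)$, so the two outer pairs are $u$-local. The middle pair shares the independent noise $\zeta$, whose variance is $\tau\ge u/2$. Both $M_1$ and $M_2$ have law $N(0,(1-\tau)I)$, so this pair is $(1-u/2)$-thin.

The three sizes are at most $\sqrt2r$, $\sqrt2r$ and $(1+\sqrt2)r$. ∎

If $(X,Y)$ is a pair conditionally on a random vector $c$, include $c$ in each $\Lambda$. The structural conclusions then hold given $c$, and the size bounds hold after averaging over $c$.

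### Proof of Lemma 2

**Two negligible kinds of pairs.** Let $\bar h(c)=\mathbb E_{\xi\sim\gamma}h(c+s\xi)$. For an $s^2$-local pair with center $c$, both $h(X)$ and $h(Y)$ are at $L^2$ distance $\nu$ from $\bar h(c)$. Hence $\Delta_h\le2\nu$.

Next take any pair of size $r\le n^{-7}$. Form $O$ as above with $u=s^2$, and put $c=uO$. The divergence of the law of $(c,Y)$ from that of $(c,X)$ is at most $r^2/(2s^2)$. By Pinsker's inequality,
$$
\|h(Y)-\bar h(c)\|^2\le\nu^2+mr/s\le\nu^2+n^{-4}.
$$
Hence $\Delta_h\le2\nu+n^{-2}$.

**Descending through the scales.** Start from a pair of size at most $\mu$. It is $1$-local. Apply Lemma 1(b) with $u=v$ inside the window of a $v^i$-local pair. This splits it into two $v^{i+1}$-local pairs and one $(v^i,1-v/2)$-elementary middle pair. Sizes grow by at most a factor $3$.

Continue on the local pairs to depth $4k$. Since $v^{4k}=s^2$, we end with $2^{4k}$ pairs that are $s^2$-local and fewer than $2^{4k}$ middle pairs. All have size at most $3^{4k}\mu\le n^2$.

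**Cutting a middle pair.** Its endpoints are $\Phi(Z)$ and $\Phi(Z')$, where
$$
\Phi(z)=c+\sqrt{v^i}\,\big(\sqrt{1-v/2}\;z+\sqrt{v/2}\;g\big).
$$
Put $u=v^2/(2-v)$ and $Z_0=Z$. Apply Lemma 1(a) repeatedly, given $c$, with randomness independent of $g$. This produces $Z_1,\dots,Z_T$ such that each $(Z_j,Z_{j+1})$ is $u$-local given $c$, and
$$
\|Z_j-Z'\|\le(1-u)^{j/2}\|Z-Z'\| .
$$

Write $Z_j=c'+\sqrt u\,\xi$ and $Z_{j+1}=c'+\sqrt u\,\xi'$. With $c''=c+\sqrt{v^i(1-v/2)}\,c'$,
$$
\Phi(Z_j)=c''+\sqrt{v^i}\,\big(\sqrt{v^2/2}\;\xi+\sqrt{v/2}\;g\big),
$$
and $\Phi(Z_{j+1})$ is the same expression with $\xi'$. This pair has window $w=v^i(v+v^2)/2\in\mathcal W$ and moving share $v/(1+v)\le v$. It is therefore $(w,v)$-elementary. Its size is at most twice that of the middle pair, hence at most $r_*$.

Because $u\ge v^2/2$, the remaining pair $(\Phi(Z_T),\Phi(Z'))$ has size at most $n^2e^{-uT/2}\le n^{-7}$.

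Each middle pair thus has $\Delta_h\le T\Delta_*+2\nu+n^{-2}$. Summing over all pieces with the triangle inequality proves (3). ∎

### Proof of Lemma 3

**A Gaussian path.** Write $X=\sqrt v\,Z+\sqrt{1-v}\,g$, and write $Y$ likewise with $Z'$. Split
$$
\sqrt{1-v}\,g=\sqrt v\,g_1+\sqrt{1-2v-s^2}\,g_2+se ,
$$
where $g_1,g_2,e\sim\gamma$ are independent of each other and of $(Z,Z')$.

For $\theta\in[0,1]$ let $S_\theta=(1-\theta)Z+\theta Z'+g_1$. Its density is $e^{-|x|^2/2}$ times a log-convex function. It therefore equals $e^{-V}$ with $V$ smooth and $\nabla^2V\preceq I$.

Caffarelli's theorem says that the Brenier map from such a density to $\gamma$ is 1-Lipschitz; see Chewi and Pooladian (2023) for this form. Call the map $\nabla\varphi_\theta$, and put $W_\theta=\nabla\varphi_\theta(S_\theta)\sim\gamma$.

Since $\varphi_\theta$ is convex with a 1-Lipschitz gradient, $\chi_\theta=\varphi_\theta^*-|\cdot|^2/2$ is convex. Moreover $S_\theta-W_\theta\in\partial\chi_\theta(W_\theta)$. The function $\chi_\theta$ is $\gamma$-integrable, because $\varphi_\theta^*(W_\theta)=\langle S_\theta,W_\theta\rangle-\varphi_\theta(S_\theta)$ and $\varphi_\theta$ has at most quadratic growth. Hence
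$$
\mathbb E\langle S_\theta-W_\theta,\,W_{\theta'}-W_\theta\rangle\le\mathbb E\chi_\theta(W_{\theta'})-\mathbb E\chi_\theta(W_\theta)=0 .
$$
Add the same inequality with $\theta,\theta'$ exchanged, and apply Cauchy–Schwarz. We obtain
$$
\|W_{\theta'}-W_\theta\|\le\|S_{\theta'}-S_\theta\|=|\theta'-\theta|\,r/\sqrt v .
$$

At the endpoints $S_\theta\sim N(0,2I)$, so $W_\theta=S_\theta/\sqrt2$ there. Define
$$
c_\theta=\sqrt{2v}\,W_\theta+\sqrt{1-2v-s^2}\,g_2 .
$$
Then $X=c_0+se$ and $Y=c_1+se$. The curve $\theta\mapsto c_\theta$ is Lipschitz in $L^2$. It has a version with absolutely continuous sample paths, and $\|\dot c_\theta\|^2\le2r^2$ for almost every $\theta$.

**The field.** Draw $\theta$ uniformly and independently. Put
$$
\omega=\dot c_\theta\,\mathbf 1[|\dot c_\theta|^2\le B],\qquad
z=\frac{c_\theta}{\sqrt{1-s^2}}=\rho W_\theta+\sqrt{1-\rho^2}\,g_2 ,
$$
where $\rho^2=2v/(1-s^2)\le4v$. Define $a(z)=\mathbb E[\omega\omega^{\mathsf T}\mid z]$. This field is admissible, with $|a|\le B$ and $\mathbb E\operatorname{tr}a\le2r^2$.

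Let $a_0(W_\theta)=\mathbb E[\omega\omega^{\mathsf T}\mid W_\theta]$. Since $g_2$ is independent of $(W_\theta,\omega)$, we have $a(z)=\mathbb E[a_0(W_\theta)\mid z]$. This conditional expectation multiplies Hermite coefficients of degree $j$ by $\rho^j$. For large $n$ we have $4v\le n^{-1/(2k)}$, so
$$
\|a-a_{\le q}\|\le(4v)^{q/2}B\le n^{-40}B=n^{-14}.
$$

**The inequality.** Let $\bar G(c)=\mathbb E_eG(c+se)$. This function is smooth, and its Jacobian at $\sqrt{1-s^2}\,z$ is $J_G(z)$.

Split $\int_0^1|\nabla\bar G(c_\theta)\dot c_\theta|\,d\theta=I_1+I_2$, where $I_1$ covers the times with $|\dot c_\theta|^2\le B$. Then
$$
\mathbb E I_1^2\le\langle a,J_G^{\mathsf T}J_G\rangle,\qquad
\mathbb E I_2\le\frac{\sqrt m}{s}\cdot\frac{2r^2}{\sqrt B}.
$$
Since $|\bar G(c_1)-\bar G(c_0)|\le\min(I_1+I_2,\sqrt m)$, its square is at most $2I_1^2+2\sqrt m\,I_2$. Also $m/(s\sqrt B)\le n^{-10}$. Therefore
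$$
\|\bar G(c_1)-\bar G(c_0)\|^2\le2\langle a,J_G^{\mathsf T}J_G\rangle+4n^{-10}r^2 .
$$

Conditioning on $c_0$ gives
$$
\|f(X)-\bar G(c_0)\|^2\le\nu_f(s^2)^2+\|f-G\|^2 ,
$$
and the same bound holds for $(Y,c_1)$. By the triangle inequality,
$$
\Delta_f(X,Y)^2\le8\big(\nu_f(s^2)^2+\|f-G\|^2\big)+4\langle a,J_G^{\mathsf T}J_G\rangle+8n^{-10}r^2 .
$$
This implies (4). ∎

### Proof of Lemma 4

If $x\sim\gamma$, then $z$ and $e$ are independent standard Gaussians. The projection $\Pi$ depends only on $(z,\tau)$, and $\mathbb E[\Pi\mid z]=P(z)/B$.

One step resamples $x$ from its conditional law given $\Xi=(z,\Pi,(I-\Pi)e)$. It therefore preserves $\gamma$. Its transition operator $K$ is self-adjoint on $L^2(\gamma)$, with spectrum in $[0,1]$.

For $t\in[0,1]$ we have $1-t^N\le N(1-t)$. Apply this spectral inequality to the coordinate functions. The squared size of $N$ steps is at most $N$ times that of one step, which is
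$$
N\cdot2s^2\,\mathbb E\operatorname{tr}\Pi=C(P).
$$

Next, $G=K^Nf$ and $D_f(P)=2\langle f,(1-K^N)f\rangle$. For $t\in[0,1]$ we have $N(1-t)t^N\le1-t^N$, and hence
$$
(1-t^N)^2+N(1-t)t^{2N}\le1-t^N .
$$
Consequently
$$
\|f-G\|^2+N\langle G,(1-K)G\rangle\le\tfrac12D_f(P).
$$

Finally, $\langle G,(1-K)G\rangle=\|G(x)-\mathbb E[G(x)\mid\Xi]\|^2$. Given $(z,\Pi)$, the coordinates of $e$ in an orthonormal basis of the range of $\Pi$ are orthonormal random variables. They are orthogonal to every function of $\Xi$. Bessel's inequality gives
$$
\langle G,(1-K)G\rangle\ge s^2\,\mathbb E|J_G(z)\Pi|^2=N^{-1}\langle P,J_G^{\mathsf T}J_G\rangle .
$$
This proves (5). ∎

### Proof of Lemma 5

Take $a$ from Lemma 3. Let $G_i$ be the function of Lemma 4 for $P_i$, and put
$$
H_i=J_{G_i}^{\mathsf T}J_{G_i}-\lambda I,\qquad\Psi_i=H_i-n^6E_i .
$$
Pointwise, $|H_i|\le m/s^2+\lambda\sqrt d\le n^6$ and $|\Psi_i|\le2n^6$.

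Combine (4) and (5), using $\mathbb E\operatorname{tr}a\le2r^2$ and $\lambda\ge n^{-10}$. For every $i$,
$$
\tfrac18\Delta_f(X,Y)^2\le\nu_f(s^2)^2+\tfrac12\big(D_f(P_i)-\lambda C(P_i)\big)+3\lambda r^2+\langle a-P_i,H_i\rangle . \tag{7}
$$
It remains to bound the average of the last term.

Eigenvalue clipping is the Frobenius projection onto the convex set $\{M:0\preceq M\preceq BI\}$, which contains $a(z)$. Thus, pointwise,
$$
\langle a-P_i,E_i\rangle\le0,\qquad\langle p_i-P_i,E_i\rangle=|p_i-P_i| .
$$
Together with $|H_i|\le n^6$, these give
$$
\langle a-P_i,H_i\rangle\le\langle a-p_i,\Psi_i\rangle\le\langle a_{\le q}-p_i,\Psi_i\rangle+2n^{-8}. \tag{8}
$$

Condition on the past. Given $z$, the matrices $\widehat J_1,\widehat J_2$ are independent with mean $J_{G_i}(z)$, so $\widehat\Psi$ has mean $\Psi_i(z)$. The update direction $\zeta_i=\widehat\Psi\,\kappa(z,\cdot)$ therefore has mean equal to the projection of $\Psi_i$ onto degree at most $q$.

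We have $|\widehat J_1^{\mathsf T}\widehat J_2|\le m|e_1||e_2|/s^2$, which gives $\mathbb E[|\widehat\Psi|^2\mid z]\le9n^{12}$. Also $\|\kappa(z,\cdot)\|^2=\kappa(z,z)$, whose mean is $\binom{d+q}{q}\le(n+1)^q$. Hence $\mathbb E\|\zeta_i\|^2\le\Gamma^2$.

Expand $\|p_{i+1}-a_{\le q}\|^2$, sum over $i$, and use $\|a_{\le q}\|\le B$. This yields
$$
\frac1Q\sum_{i=1}^Q\mathbb E\langle a_{\le q}-p_i,\Psi_i\rangle\le\frac{B^2}{2\beta Q}+\frac{\beta\Gamma^2}{2}=\frac{B\Gamma}{\sqrt Q}=n^{-4}.
$$
By (8), the last term of (7) has average at most $2n^{-4}$. Rearranging proves (6). ∎

### Proof of Theorem 2

**Distribution and running time.** In Algorithm 3, $c\sim N(0,(1-w)I)$ and $\xi\sim\gamma$ are independent. The field $P$ depends only on $c$ and private randomness. By Lemma 4, each candidate outputs an exactly Gaussian vector and has squared size at most its cost $C$.

A polynomial field has $n^{O(q)}$ coefficients, and $N,Q\le n^{O(q)}$. Each run therefore takes time $n^{O(1/\varepsilon)}$.

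There are $O(k\log n)$ candidates. Their gains and costs are means of variables bounded by $m$ and $2dB$. By Hoeffding's inequality, polynomially many runs estimate all of them within $n^{-3}$, with probability at least $1-2^{-n}$. Assume this event.

**Feasibility.** Since $n^{-3}\le\mu^2/2$, the returned attack has squared size at most $C\mu^2/(\mu^2+\widehat C)\le\mu^2$. Hence $A\le U(\mu)$. Also $|\widehat A-A|\le n^{-3}$.

Define
$$
A^*=\max_{\text{candidates}}\frac{D\mu^2}{\mu^2+C},\qquad\alpha=A^*+n^{-3}.
$$
The accuracy of the estimates gives $\widehat A\ge\frac23A^*-n^{-3}$, and so
$$
\alpha\le4(A+n^{-3}). \tag{9}
$$
The isotropic candidate gives $\nu^2\le A^*$.

**Comparison with elementary pairs.** Let $\lambda$ be the power of two in $[\alpha/\mu^2,\,2\alpha/\mu^2)$. It lies in $[n^{-5},n^4]$. For every $w\in\mathcal W$ we then have $\lambda w\in[n^{-10},n^4]$. The candidate $(w,\lambda)$ satisfies
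$$
D-\lambda C\le A^*(1+C/\mu^2)-\lambda C\le A^* .
$$

Take a $(w,v)$-elementary pair $(X,Y)$ of size at most $r_*$. Its center $c$ has the same law as the center in Algorithm 3. Given $c$, the rescaled pair is $v$-thin.

Apply Lemma 5 to $f=h(c+\sqrt w\,\cdot)$ with price $\lambda w$, and average over $c$. Since $\mathbb E_c\,\nu_f(s^2)^2=\nu_h(ws^2)^2\le\nu^2$,
$$
\tfrac14\Delta_h(X,Y)^2\le(D-\lambda C)+2\nu^2+6\lambda r_*^2+n^{-3}\le(3+48\cdot9^{4k})\,\alpha .
$$

**Conclusion.** Substitute this bound into (3) and use (9). For constants $C_k,C_k'$ depending only on $k$,
$$
U(\mu)\le C_kT^2\alpha\le C_k'\,n^{4/k}(\ln n)^2\,(A+n^{-3}).
$$
Since $4/k\le4\varepsilon/5$, the right side is at most $n^{\varepsilon}(A+n^{-3})$ for $n\ge n_0(\varepsilon)$. This proves (1), and Theorem 1 gives (2). ∎
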